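# From Almost-Sure Winning to Values in Stochastic Tail Games with Few Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based stochastic games on countable graphs, with a prefix-independent Borel winning condition and with transition probabilities that have a common denominator $D$. We ask how many almost-sure winning regions must be computed in order to obtain the values.

If the game has at most $k$ distinct values, then $(k\log D/\varepsilon)^{O(\log k)}$ such queries give all values with relative error $\varepsilon$. The bound does not depend on the graph, which may be infinite. If $0$ is the only accumulation point of the values, additive error $3\varepsilon$ is achieved with a number of queries polynomial in $D$, $1/\varepsilon$, and the inverse of the least gap between values above $\varepsilon$.

For finite games we reduce exact computation of the values to almost-sure winning in quasi-polynomial time. The previously known general reduction is exponential. Finally, we show that the values of pushdown reachability games, which cannot be approximated in general, are computable whenever there are finitely many of them.

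## 1 Introduction

In the games of this paper, two players, Max and Min, move a token along the edges of a countable graph. Some states belong to Max and some to Min. In the remaining, *stochastic*, states the next move is drawn at random. Max wins if the resulting infinite path lies in a Borel set $W$. We assume that $W$ is a *tail* condition, meaning that it does not depend on any finite prefix. Examples are parity and Muller conditions, thresholds on mean payoffs, their Boolean combinations, and reachability of absorbing targets.

The *quantitative* problem asks for the value $v(s)$, the supremum of the winning probabilities that Max can guarantee from a state $s$. The *qualitative* problem asks only from which states Max wins with probability $1$. Qualitative algorithms are usually found first, and for many infinite-state models they are the only ones available. We study how to turn them into quantitative algorithms.

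For a set $B$ of states, let $\mathrm{AS}(B)$ be the set of states from which Max can ensure, with probability $1$, that the path lies in $W$ or visits $B$. We call the computation of one such set a *query*. A *qualitative program* is a fixed sequence of *steps*. Each step is a query, a Boolean operation on sets of states, or a test on one-step transition probabilities (Definition 2). The same program can be run on any game, finite or infinite.

Throughout, all transition probabilities are multiples of $1/D$ for an integer $D\ge2$. Such a $D$ exists for every game described by finitely many rational probabilities. The branching in the players' states is unrestricted.

Our starting point is a condition introduced by Brožek [3]. Write $V$ for the set of all values of a game, and consider the requirement
$$V_\varepsilon:=V\cap[\varepsilon,1]\ \text{ is finite for every }\varepsilon>0.\tag{$*$}$$
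He showed that $(*)$ gives Max optimal strategies in reachability games. We show that the set $V$ also bounds the work needed to find the values, for every tail condition.

**Theorem 1.** *Given $D$ and rationals $0<\Delta\le\varepsilon\le1/4$, one can construct a qualitative program with $O(D\varepsilon^{-3}\Delta^{-6}\log(1/\varepsilon))$ steps and the following property. On every tail game with denominator $D$ in which distinct elements of $V_\varepsilon$ differ by at least $\Delta$, its output $g$ satisfies $v-3\varepsilon\le g\le v+\varepsilon$.*

Under $(*)$ a suitable $\Delta$ exists for every $\varepsilon$. Some hypothesis on $V$ is needed. Example 1 is a Markov chain whose values have just two accumulation points, and no qualitative program approximates them with error below $1/6$.

Gaps can be exponentially small in the number of values. When $V$ is finite, our main result avoids the exponential cost that this causes in Theorem 1.

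**Theorem 2.** *Given $D$, an integer $k\ge2$ and a rational $0<\varepsilon\le1/2$, one can construct a qualitative program with*
$$(k\log D/\varepsilon)^{O(\log k)}$$
*steps and the following property. On every tail game with denominator $D$ and at most $k$ distinct values, its output $g$ satisfies $(1-\varepsilon)v\le g\le v$. A program with $D^{O(k)}$ steps outputs $v$ exactly on all these games.*

The proof rests on two observations. First, by Jensen's inequality, a convex rescaling of the values still certifies a lower bound on them. Second, there is a single set of numbers, of quasi-polynomial size, into which every possible value set can be moved by a slight convex rescaling. It is therefore enough to compute with numbers from that set.

For finite games we obtain exact values at quasi-polynomial cost.

**Theorem 3.** *Let a tail game with $n\ge2$ states and denominator $D$ be given, together with an oracle for $\mathrm{AS}$ and an upper bound $k\ge 2$ on the number of distinct values. The exact values can be computed deterministically*

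1. *in time $n^{O(\log(2+k\log D/\log n))}$, counting each query as one operation;*
2. *with $O(n^3k\log D)$ queries, if exponential time is allowed between queries.*

One may always take $k=n$, which gives time $(n\log D)^{O(\log n)}$. Hence, for every class of tail conditions whose queries can be answered in quasi-polynomial time, the quantitative problem can be solved in quasi-polynomial time too. For fair coins the bound is $n^{O(\log k)}$, and it is polynomial when $k=O(\log n)$. The number of values thus plays the part that the number of priorities plays for parity games [4, 14].

For reachability with finitely many values, the queries can be replaced by a condition on the graph alone. This has a consequence for pushdown games, whose values in general cannot be approximated by any algorithm [9].

**Corollary 1.** *There is an algorithm which, given a stochastic pushdown reachability game with rational probabilities and finitely many distinct values, computes these values. For each value it also computes a finite automaton accepting the configurations of that value. It needs no bound on the number of values.*

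Finiteness of $V$ is a promise here, and the algorithm does not check it.

**Related work and open questions.** The closest result is due to Gimbert and Horn [11]. They reduced the quantitative problem for finite tail games to the qualitative one by searching through the orderings of the stochastic states, which takes exponentially many queries in the worst case. We know of no earlier subexponential reduction for all tail conditions. For finite reachability games, algorithms exponential only in the number $r$ of stochastic states appear in [10, 13]. Such games have at most $r+2$ values, whereas a game with few values may have infinitely many stochastic states.

Recent preprints give quasi-polynomial algorithms for deterministic and stochastic mean-payoff games [18, 19], and announce polynomial-time approximation for finite concurrent games [20]. We claim no improvement for finite reachability or mean-payoff games. Our subject is arbitrary tail conditions, accessed only through queries, and infinite graphs.

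We use several earlier ideas.

- Solving an almost-sure game inside a value class is a technique from [5, 11].
- The restarting argument in Lemma 2 follows [11, 15].
- The set of numbers in Theorem 2 is a metric counterpart of the succinct tree coding of [14] and the universal trees of [7].
- The recursion in Lemma 9 is that of [18, 19], with one change. There, a pass runs until it stabilises, which takes $O(n)$ recursive calls. We stop after constantly many calls and take an average, and this yields the exponent $\log k$.
- Theorem 3(2) uses the balanced queries of Chen, Li and Yannakakis [6].
- Corollary 1 is related to decisiveness [1], another semantic hypothesis that makes infinite systems tractable.

Our reductions do not run in polynomial time in general, and we do not know whether one can. We also leave open whether the exact part of Theorem 2 can be made quasi-polynomial in $k$.

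**Outline of the paper.** Section 2 contains the definitions and the two properties of queries on which the rest depends. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5. Section 6 treats pushdown games.

## 2 Preliminaries

**Definition 1.** A *game graph* consists of a countable set $S$ of states, an edge relation $\to$ in which every state has a successor, and transition probabilities $\delta$. The set $S$ is partitioned into stochastic states $S_0$, states $S_1$ of Max, and states $S_2$ of Min. For $r\in S_0$, the distribution $\delta(r,\cdot)$ is positive exactly on the successors of $r$. A *run* is an infinite path. A *tail game* is a game graph with a Borel set $W$ of runs, such that deleting the first state of a run does not affect its membership in $W$.

A strategy assigns a distribution on successors to each finite path ending in a state of its player. Strategies $\sigma$ of Max and $\pi$ of Min, with an initial state $s$, induce a probability measure $\mathbb P_s^{\sigma,\pi}$ on runs. For $f:S\to\mathbb R$ and $r\in S_0$ we write
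$$Pf(r)=\sum_s\delta(r,s)f(s).$$

**Definition 2.** A *qualitative program* is a finite sequence of steps. Each step defines a set of states from $S_0,S_1,S_2$ and previously defined sets in one of three ways:

- by a Boolean operation;
- by a query $B\mapsto\mathrm{AS}(B)$;
- by a *local test*, which returns the states $r\in S_0$ such that $\delta(r,X_1),\dots,\delta(r,X_m)$ satisfy a given rational linear inequality, strict or not, where $X_1,\dots,X_m$ are earlier sets.

Some of the sets carry rational labels. The *output* maps each state to the largest label of a set containing it, or to $0$ if there is none.

### 2.1 Technical Assumptions

From now on a *game* is a tail game whose transition probabilities are multiples of $1/D$. In particular, every edge leaving a stochastic state has probability at least $1/D$. Logarithms are binary. The infimum of $v$ over the empty set is $1$.

A number $c\in(0,1]$ *has a gap below it* if $V\cap(c-\Delta,c)=\emptyset$ for some $\Delta\in(0,c]$. We put $U_c=\{s: v(s)\ge c\}$. The *boundary* $\partial U_c$ consists of the stochastic states in $U_c$ that have a successor outside $U_c$.

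### 2.2 Values and Almost-Sure Winning

**Fact 1** ([16, 17]; see also [15, Theorem 1]). *For every state $s$,*
$$v(s):=\sup_\sigma\inf_\pi\mathbb P^{\sigma,\pi}_s[W]=\inf_\pi\sup_\sigma\mathbb P^{\sigma,\pi}_s[W].$$

Thus both players have $\eta$-optimal strategies for every $\eta>0$. Since $W$ is a tail condition, $v=Pv$ on $S_0$. On $S_1$ the value is the supremum of the successors' values, and on $S_2$ it is their infimum.

The operator $\mathrm{AS}$ is monotone. Apart from this, we use only the next two lemmas about it.

**Lemma 1.** *If $s\in\mathrm{AS}(B)$, then $v(s)\ge\inf_{r\in B}v(r)$.*

*Proof.* Max follows the almost-sure strategy until $B$ is visited, and then switches to an $\eta$-optimal strategy. Almost all runs that avoid $B$ are winning, so Max wins with probability at least $\inf_Bv-\eta$. ∎

**Lemma 2.** *If $c$ has a gap below it, then $U_c\subseteq\mathrm{AS}(\partial U_c)$.*

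*Proof.* Write $U=U_c$, and choose $\Delta\in(0,c]$ so that all values outside $U$ are at most $c-\Delta$. Define a game $\mathcal H$ on $U$ by making the states of $\partial U$ absorbing and deleting the edges of Max that leave $U$. Because of the gap, each state of Max keeps a successor. No other edge leaves $U$. A run of $\mathcal H$ is winning if it visits $\partial U$ or belongs to $W$. This is again a tail game. Call its value $w$. It suffices to show that Max wins $\mathcal H$ almost surely.

We first prove $w\ge\Delta$. Fix $s\in U$. In the original game, let Min follow a strategy that is $\eta$-optimal in $\mathcal H$. If the play leaves $U$ before visiting $\partial U$, Min switches to a strategy that is $\eta$-optimal in the original game.

Given a strategy $\sigma$ of Max, obtain a strategy $\sigma'$ for $\mathcal H$ by moving the probability of deleted edges to a remaining edge. Every finite path in $U$, cut at its first visit to $\partial U$, is at least as likely under $\sigma'$ as under $\sigma$. So under $\sigma$ the probability of visiting $\partial U$ before leaving $U$, or of winning without leaving $U$, is at most $w(s)+\eta$. The other winning runs have probability at most $c-\Delta+\eta$. Hence $c\le v(s)\le w(s)+c-\Delta+2\eta$, and $w(s)\ge\Delta$ follows.

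Now put $a=\Delta/3$. For each $s\in U$ choose a strategy $\sigma_s$ guaranteeing $2a$ in $\mathcal H$. Max plays $\sigma_s$ until the first history after which the continuation of $\sigma_s$ guarantees less than $a$. He then *restarts* with the strategy of the current state, and proceeds in the same way.

Suppose that some strategy of Min causes a restart with probability $\rho$. Against $\sigma_s$ itself, Min could then hold the winning probability to $1-\rho+\rho a$. Thus $\rho\le(1-2a)/(1-a)<1$. The same bound applies after every restart, so almost surely there are finitely many restarts.

Along a run without a restart, the conditional winning probabilities under $\sigma_s$ stay at least $a$. By Lévy's zero-one law, almost all such runs are winning. We apply this after each of the countably many histories at which a restart can occur. As the winning condition is tail, Max wins almost surely. ∎

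The following example shows that queries do not suffice for arbitrary value sets.

**Example 1.** The Markov chain $M(a,b)$ has a hub $s$ and states $t_0,\dots,t_a,f_0,\dots,f_b$. The states $t_0$ and $f_0$ are absorbing, and $t_0$ is the target. All other states toss a fair coin. The hub moves to $t_a$ or $f_b$, the state $t_j$ to $t_{j-1}$ or $s$, and the state $f_j$ to $f_{j-1}$ or $s$. Then
$$v(s)=\frac{2^{-a}}{2^{-a}+2^{-b}},\qquad v(t_j)=2^{-j}+(1-2^{-j})v(s),\qquad v(f_j)=(1-2^{-j})v(s).$$
Take the disjoint union of all the chains $M(m,m+1)$ and $M(m+1,m)$. Its hubs have values $2/3$ and $1/3$, and these are the only accumulation points of $V$.

Fix $i$ and consider the components with $a,b>i$. The *type* of $t_j$ or $f_j$ with $j\le i$ is its name, and all other states have type *far*. Call a set *$i$-simple* if, on these components, membership in it depends only on the type.

Boolean operations preserve $i$-simplicity, and a local test on $i$-simple sets gives an $(i+1)$-simple set. A state lies in $\mathrm{AS}(B)$ exactly when it has no path to $f_0$ that avoids $B$. The far states of a component are strongly connected, and the edges between types are the same in all these components. So queries preserve $i$-simplicity as well.

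All sets in a program with $N$ steps are therefore $N$-simple. The program gives the same output at all hubs with $m>N$, and errs by at least $1/6$.

## 3 Games with a Value Gap

Let $Y\subseteq[0,1]$ be a finite set of rationals containing $0$ and $1$. For $g:S\to Y$ and $c\in Y\setminus\{0\}$, define
$$B_c(g)=\{r\in S_0: Pg(r)\ge c,\text{ and }g(s)>c\text{ for some successor }s\text{ of }r\}.$$
Let $\Gamma g(s)$ be the largest $c$ with $s\in\mathrm{AS}(B_c(g))$, or $0$ if there is none.

The set $B_c(g)$ grows with $g$ and shrinks as $c$ grows. Hence $\Gamma$ is monotone, and $\{\Gamma g\ge c\}=\mathrm{AS}(B_c(g))$. We study the sequence
$$g_0\equiv1,\qquad g_{t+1}=\Gamma g_t,$$
which is pointwise non-increasing. If a function is represented by its sets $\{g\ge c\}$, one application of $\Gamma$ takes $O(|Y|)$ steps of a qualitative program.

We bound $g_t$ first from below and then from above.

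**Lemma 3.** *Let $\psi:[0,1]\to[0,1]$ be convex and non-decreasing, with $\psi(0)=0$ and $\psi(V)\subseteq Y$. Assume that every $c\in V$ with $\psi(c)>0$ has a gap below it. Then $\psi\circ v\le g_t$ for all $t$.*

*Proof.* Put $f=\psi\circ v$. By monotonicity it is enough to show $f\le\Gamma f$. Let $c=v(s)$ and suppose $\psi(c)>0$. For $r\in\partial U_c$, Jensen's inequality gives
$$Pf(r)\ge\psi(v(r))\ge\psi(c).$$
The state $r$ has a successor of value below $c$, and the average over its successors is at least $c$. So it also has a successor of some value $c'>c$. By convexity, $\psi(c')\ge(c'/c)\psi(c)>\psi(c)$. Therefore $\partial U_c\subseteq B_{\psi(c)}(f)$, and Lemma 2 yields $\Gamma f(s)\ge\psi(c)$. ∎

**Lemma 4.** *If distinct elements of $Y$ differ by at least $h$, then $g_t\le v+2\lambda^t$ in every game, where $\lambda=1-h^2/(2D)$.*

*Proof.* We prove $v\ge g_t-\lambda^t(2-g_t^2)$ by induction on $t$. For $t=0$ the right side is $0$.

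Let $c=g_{t+1}(s)$. The case $c=0$ is trivial, so assume $c>0$. For $r\in B_c(g_t)$,
$$P(g_t^2)(r)=c^2+2c\,(Pg_t(r)-c)+P\big((g_t-c)^2\big)(r)\ge c^2+h^2/D .$$
The inductive hypothesis now gives
$$v(r)=Pv(r)\ge c-\lambda^t(2-c^2-h^2/D)\ge c-\lambda^{t+1}(2-c^2).$$
By Lemma 1, the same bound holds for $v(s)$. ∎

*Proof of Theorem 1.* Put $h=1/\lceil\varepsilon^{-1}\Delta^{-2}\rceil$ and $Y=\{0,h,2h,\dots,1\}$. The program outputs $g_t$ for $t=\lceil2Dh^{-2}\ln(2/\varepsilon)\rceil$. It has $O(t/h)$ steps, which is the stated bound. Lemma 4 gives $g_t\le v+\varepsilon$.

For the lower bound we construct $\psi$. The interval $[\varepsilon,\varepsilon+\Delta)$ contains at most one value. Let $z_0$ be this value, or $\varepsilon$ if there is none. Let $z_1<\dots<z_m$ be the values above $z_0$. Then $z_0\le2\varepsilon$, and $d_j:=z_j-z_{j-1}\ge\Delta$ for $1\le j\le m$.

Let $\psi$ be continuous, zero on $[0,z_0]$, linear on each $[z_{j-1},z_j]$, and of slope $1$ after $z_m$. Its increment on $[z_{j-1},z_j]$ is $d_j(1-\varepsilon+\varepsilon z_j)$, rounded down to a multiple of $h$.

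Rounding lowers the slope by at most $h/\Delta\le\varepsilon\Delta$. So the slope on $[z_{j-1},z_j]$ lies between $1-\varepsilon+\varepsilon z_{j-1}$ and $1-\varepsilon+\varepsilon z_j$. It follows that $\psi$ is convex, that $\psi(V)\subseteq Y$, and that $z-3\varepsilon\le\psi(z)\le z$. Each of $z_1,\dots,z_m$ has a gap below it, so Lemma 3 gives $g_t\ge v-3\varepsilon$. ∎

## 4 Games with Finitely Many Values

In this section $|V|\le k$, and we put $L=k\lceil\log(2D)\rceil$. Every positive value now has a gap below it.

We first bound the precision of the values. Next we show that the iteration reaches a lower bound on $v$ quickly, however close together the elements of $Y$ are. This lets us use a very uneven set $Y$, which we construct last.

**Lemma 5.** *The values are rational and have a common denominator at most $2^L$.*

*Proof.* Let $c\in V\cap(0,1)$. Applying Lemmas 2 and 1 to a state of value $c$ gives $\inf_{\partial U_c}v\le c<1$. So some $r_c\in\partial U_c$ has value exactly $c$.

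For $c,c'\in V\cap(0,1)$ put $Q_{c,c'}=\delta(r_c,\{v=c'\})$ and $e_c=\delta(r_c,\{v=1\})$. The vector $z=(c)_c$ solves $(I-Q)z=e$.

Each $r_c$ has a successor of smaller value. Thus the substochastic chain $Q$ loses mass from every starting index, and $I-Q$ is invertible. Both $D(I-Q)$ and $De$ are integral. Every row of $D(I-Q)$ has $\ell_1$-norm at most $2D$, so its determinant has absolute value at most $(2D)^k$. Cramer's rule finishes the proof. ∎

**Lemma 6.** *For every $Y$, we have $g_t\le v$ whenever $t\ge k|Y|$ or $g_{t+1}=g_t$.*

*Proof.* For $c\in Y$ let $\theta_t(c)=\inf\{v(s): g_t(s)\ge c\}$. This number lies in $V\cup\{1\}$ and is non-decreasing in $t$, so it changes at most $k$ times. Hence $\theta_{t+1}=\theta_t$ for some $t\le k|Y|$. The same equality holds whenever $g_{t+1}=g_t$. Since the sequence $g_t$ is non-increasing, it suffices to prove $g_t\le v$ for such a $t$.

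Write $\theta=\theta_t=\theta_{t+1}$, and suppose that $M=\max_{c\in Y}(c-\theta(c))$ is positive. Take the largest $c$ attaining this maximum. For all $s$,
$$v(s)\ge\theta(g_t(s))\ge g_t(s)-M,$$
and the second inequality is strict if $g_t(s)>c$.

We have $c>0$ and $\theta_{t+1}(c)=c-M<1$. By Lemma 1, some $r\in B_c(g_t)$ satisfies $v(r)\le c-M$. But $r$ has a successor $s$ with $g_t(s)>c$, so
$$v(r)=Pv(r)>Pg_t(r)-M\ge c-M .$$
This contradiction shows that $M\le0$, and hence $v(s)\ge\theta(g_t(s))\ge g_t(s)$. ∎

**Lemma 7.** *Given $k\ge 2$, $L\ge k$ and a rational $\varepsilon\in(0,1/2]$, one can construct a set $Y\subseteq[0,1]$ of at most $(L/\varepsilon)^{O(\log k)}$ rationals, containing $0$ and $1$, with the following property.*

*Let $0=z_0<\dots<z_\ell=1$, where $\ell\le k+1$ and consecutive points differ by at least $2^{-L}$. Then there is a convex increasing $\psi$ such that $(1-\varepsilon)z\le\psi(z)\le z$ on $[0,1]$, and $\psi(z_j)\in Y$ for all $j$.*

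*Proof.* Put $\eta=\varepsilon/(2k+2)$ and
$$F=\{a2^{-i}: a,i\in\mathbb Z,\ |a|\le4(k+1)/\eta,\ 0\le i\le L+2+\log(1/\eta)\}.$$
Let $Y$ consist of the numbers in $[0,1]$ that are sums of at most $2\log(k+2)$ elements of $F$. Since $|F|=(L/\varepsilon)^{O(1)}$, the set $Y$ has the required size.

*Claim.* Let $\ell\le k+1$ and $e_1,\dots,e_\ell\in[2^{-L-1},1]$. There are points $y_0<\dots<y_\ell$, one of them equal to $0$, such that each is a sum of at most $\log(\ell+1)$ elements of $F$, and
$$|y_j-y_{j-1}-e_j|\le\eta e_j\qquad(1\le j\le\ell).$$

We prove the claim by induction on $\ell$. For $\ell=0$ take $y_0=0$. Otherwise let $e=e_j$ be a largest of the given numbers. The inductive hypothesis provides a left block of $j$ points for $e_1,\dots,e_{j-1}$, and a right block of $\ell+1-j$ points for $e_{j+1},\dots,e_\ell$. Each block contains $0$, and their diameters sum to at most $2(\ell-1)e$.

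Keep the block with more points in place, breaking a tie arbitrarily. Translating the other block by some $\tau$ with $|\tau|\le2\ell e$ puts the first point of the right block exactly $e$ after the last point of the left block.

Choose $i$ with $\eta e/2<2^{-i}\le\eta e$. Round $\tau$ towards zero to a multiple $a2^{-i}$, and translate by this number instead. The new gap differs from $e$ by at most $\eta e$, and the other gaps are unchanged. Also $|a|\le4\ell/\eta$ and $0\le i\le L+2+\log(1/\eta)$, so $a2^{-i}\in F$. Only the points of the moved block gain a summand, and that block has at most $(\ell+1)/2$ points. This proves the claim.

Now let $d_j=z_j-z_{j-1}$, and apply the claim to
$$e_j=\big(1-\varepsilon+(2j-1)\eta\big)d_j\in[d_j/2,\,d_j].$$
Set $\psi(z_j)=y_j-y_0$ and interpolate linearly. The slope on $[z_{j-1},z_j]$ lies between $1-\varepsilon+(2j-2)\eta$ and $1-\varepsilon+2j\eta$. The slopes are thus non-decreasing and lie in $[1-\varepsilon,1]$. Finally, $\psi(z_j)\in Y$ because $F=-F$. ∎

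*Proof of Theorem 2.* Take $Y$ from Lemma 7 and output $g=g_{k|Y|}$. This takes $O(k|Y|^2)=(k\log D/\varepsilon)^{O(\log k)}$ steps. Lemma 6 gives $g\le v$. By Lemma 5, we may apply Lemma 7 to the points of $V\cup\{0,1\}$. Lemma 3 then gives $g\ge\psi\circ v\ge(1-\varepsilon)v$.

For exact values, let $Y$ consist of all fractions in $[0,1]$ with denominator at most $2^L$, and let $\psi$ be the identity. Then $|Y|=D^{O(k)}$, and the same two lemmas give $g=v$. ∎

## 5 Finite Games

Let $S=\{1,\dots,n\}$, and keep $k$ and $L$ from Section 4. By Lemma 5 and continued-fraction rounding, it suffices to approximate $v$ with error below $2^{-2L-1}$.

We first show that queries can compare any guess with $v$, and that the answer is correct at the states where the guess is worst. We then use these comparisons to locate $v$.

### 5.1 A Sign Test

Put $\kappa=2^{-2L-3}$ and $u=2^{-5L-5}$. Consider the convex rescaling
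$$x=(1-\kappa)v+\kappa v^2,$$
which satisfies $v-\kappa\le x\le v$. For a vector $q\in\mathbb Q^n$ define
$$E^+(q)=\max_i(x_i-q_i),\qquad\alpha_i(q)=E^+(q)-(x_i-q_i),$$
$$E^-(q)=\max_i(q_i-v_i),\qquad\beta_i(q)=E^-(q)-(q_i-v_i).$$
All four functions are convex in $q$, and $\alpha_i,\beta_i\ge0$. They are used only in the analysis.

The *sign test* at $q$ labels a state $i$ with $+$ if $q_i<0$, or if
$$q_i\le1\quad\text{and}\quad i\in\mathrm{AS}\big(\{r\in S_0: Pq(r)>q_i+u\}\big).$$
Otherwise it labels $i$ with $-$. The test uses at most $n$ queries.

**Lemma 8.** *If $E^+(q)\ge2u$ and $\alpha_i(q)\le u$, then $i$ is labelled $+$. If $E^-(q)\ge2u$ and $\beta_i(q)\le u$, then $i$ is labelled $-$.*

*Proof.* In the first case $q_i\le x_i-u<1$. If $v_i=0$, then $q_i<0$ and we are done. Otherwise put $c=v_i$ and take $r\in\partial U_c$. With probability at least $1/D$, the value drops by at least $2^{-L}$ in the move from $r$. Hence
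$$Px(r)=x_r+\kappa\,P\big((v-v_r)^2\big)(r)\ge x_i+\kappa2^{-2L}/D\ge x_i+4u .$$
It follows that $Pq(r)\ge x_i+4u-E^+(q)\ge q_i+3u$. So the queried set contains $\partial U_c$, and Lemma 2 gives the label $+$.

In the second case $q_i\ge v_i+u>0$. If $v_i=1$, then $q_i>1$ and we are done. Otherwise every $r$ in the queried set has
$$v_r\ge Pq(r)-E^-(q)>q_i+u-E^-(q)\ge v_i .$$
As the set is finite and $v_i<1$, the infimum of $v$ on it exceeds $v_i$. Lemma 1 gives the label $-$. ∎

### 5.2 Proof of Theorem 3(1)

We enlarge the tolerance $u$ of Lemma 8 to an arbitrary scale $h$, by the variant of the recursion from [18, 19] mentioned in the Introduction.

A *call* is a tuple $(q,h,a,b)$, where $h\le1$ is a power of two and $a,b$ are positive weight vectors on $S$. The product $a_ib_i$ will always be independent of $i$. We write $a(J)=\sum_{i\in J}a_i$.

A call is *$+$admissible* if
$$E^+(q)\ge12h+2u\quad\text{and}\quad a(\{i:\alpha_i(q)\le12h\})\le1 .$$
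It is *$-$admissible* if the same holds with $E^-,\beta,b$ in place of $E^+,\alpha,a$.

The procedure $\mathrm{Label}(q,h,a,b)$ has two base cases. If $a_ib_i>1$, it returns $+$ exactly at the states with $a_i\le1$. Otherwise, if $h\le u$, it returns the sign test at $q$.

In all other cases it puts $\rho=2^{-10}$, $\eta=\rho h$ and $N=2^{21}$, and proceeds as follows.

1. Set $p^0=q$. For $t=0,\dots,N-1$, call $\mathrm{Label}(p^t,\eta,a,(1+\rho)b)$. Put $p^{t+1}_i=\max(p^t_i-\eta,\,q_i-3h)$ if $i$ is labelled $-$, and $p^{t+1}_i=p^t_i$ otherwise. Let $\bar p$ be the average of $p^0,\dots,p^{N-1}$, and let $I_-=\{i: p^N_i<q_i-h\}$.
2. Set $w^0=\bar p$. For $t=0,\dots,N-1$, call $\mathrm{Label}(w^t,\eta,(1+\rho)a,b)$. Put $w^{t+1}_i=\min(w^t_i+\eta,\,q_i+3h)$ if $i$ is labelled $+$, and $w^{t+1}_i=w^t_i$ otherwise. Let $\bar w$ be the average of $w^0,\dots,w^{N-1}$, and let $I_+=\{i: w^N_i>q_i+h\}$.
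3. Call $\mathrm{Label}(\bar w,h/2,a,b)$. Put $(a'_i,b'_i)=(a_i/2,\,4b_i)$ if $i$ is labelled $+$, and $(a'_i,b'_i)=(4a_i,\,b_i/2)$ otherwise.
4. Return $-$ on $I_-$, return $+$ on $I_+\setminus I_-$, and return the labels of $\mathrm{Label}(q,h,a',b')$ elsewhere.

Every recursive call either halves $h$ and keeps the weights, or multiplies $a_ib_i$ by at least $1+\rho$ without increasing $h$. So the procedure terminates.

**Lemma 9.** *A $+$admissible call returns $+$ at every $i$ with $\alpha_i(q)\le h$. A $-$admissible call returns $-$ at every $i$ with $\beta_i(q)\le h$.*

*Proof.* We use induction on the recursion, and call the states named in the lemma *critical*.

Consider the first base case. A critical state of a $+$admissible call has $a_i\le1$. A critical state of a $-$admissible call has $b_i\le1$, and thus $a_i>1$. In both cases the label is correct. The second base case follows from Lemma 8.

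In the recursive case, each of the vectors $z=p^t,\bar p,w^t,\bar w$ satisfies $\|z-q\|_\infty\le3h$. Passing from $q$ to $z$ therefore changes $E^\pm$ by at most $3h$, and $\alpha_i,\beta_i$ by at most $6h$. Consequently, a call at $z$ with scale at most $h/2$ inherits $+$admissibility if it keeps the weights $a$. It inherits $-$admissibility if it keeps the weights $b$.

*Suppose the call is $+$admissible.* Put $J=\{i:\alpha_i(q)\le12h\}$.

All calls in step 1 are $+$admissible, so only coordinates with $\alpha_i(p^t)>\eta$ are lowered. Hence $E^+(p^t)=E^+(q)$ for all $t$, and $E^+(\bar p)\le E^+(q)$. A critical state has $p^N_i\ge x_i-E^+(q)\ge q_i-h$, so it is not in $I_-$.

During step 2 the number $E^+(w^t)$ does not increase. If $E^+(w^N)\le E^+(q)-3h$, then every critical state has $w^N_i\ge q_i+2h$. It then lies in $I_+\setminus I_-$, and we are done. Assume therefore that $E^+(w^N)>E^+(q)-3h$.

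If the call at $w^t$ is $+$admissible, then
$$E^+(w^{t+1})\le\max\big(E^+(w^t)-\eta,\ E^+(q)-3h\big).$$
So this happens for at most $3h/\eta=3\cdot2^{10}$ indices $t$.

For every other $t$, it is the weight condition that fails. The set $\{i:\alpha_i(w^t)\le12\eta\}$, which is contained in $J$, then has $a$-weight greater than $1/(1+\rho)\ge1-\rho$.

We also know that $a(J)\le1$, and that $\alpha_i(w^t)\le18h$ for all $i\in J$ and all $t$. Averaging over $t$ and using the convexity of $\alpha_i$, we obtain
$$\sum_{i\in J}a_i\alpha_i(\bar w)\le12\eta+18h\rho+18h\cdot\frac{3\cdot2^{10}}{N}=\frac{57h}{1024}<\frac h{16}.\tag{1}$$
Thus the states of $J$ with $\alpha_i(\bar w)>h/2$ have $a$-weight below $1/8$. The call in step 3 is $+$admissible, so it labels all other states of $J$ with $+$. Hence $a'(J)\le1/2+4/8=1$. The call in step 4 is then $+$admissible, and all critical states receive $+$.

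*Suppose the call is $-$admissible.* Put $J=\{i:\beta_i(q)\le12h\}$.

During step 1 the number $E^-(p^t)$ does not increase. If $E^-(p^N)\le E^-(q)-3h$, then every critical state has $p_i^N\le q_i-2h$. It then lies in $I_-$, and we are done. Otherwise the argument for (1), applied to step 1 with signs reversed, gives
$$\sum_{i\in J}b_i\beta_i(\bar p)<h/16 .$$

All calls in step 2 are $-$admissible, so only coordinates with $\beta_i(w^t)>\eta$ are raised. Hence $E^-(w^t)=E^-(\bar p)\le E^-(q)$ for all $t$. A critical state has $w^N_i\le v_i+E^-(q)\le q_i+h$, so it is not in $I_+$.

Moreover, $\bar w\ge\bar p$ and $E^-(\bar w)\le E^-(\bar p)$, which gives $\beta_i(\bar w)\le\beta_i(\bar p)$. As before, it follows that $b'(J)\le1$. The call in step 4 is then $-$admissible, and all critical states receive $-$. ∎

*Proof of Theorem 3(1).* Start with $q=0$. For $h=1,1/2,\dots,u$, repeat the following 30 times. Call $\mathrm{Label}(q,h,a,b)$ with all weights equal to $1/n$. Raise the coordinates labelled $+$ by $h/2$, and lower the others by $h/2$.

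If $E^+(q)\ge14h$, the call is $+$admissible, and by Lemma 9 the update lowers $E^+$ by at least $h/2$. Otherwise $E^+$ is at most $15h$ after the update. The same holds for $E^-$. So the 30 updates improve the bound $\max(E^+,E^-)\le30h$ to $15h$. At the end,
$$\|q-v\|_\infty\le\kappa+15u<2^{-2L-1}.$$

It remains to count the calls. Each node of the recursion tree has at most one child from step 3, and at most $2N+1$ other children. A path from the root has at most $d=\log(1/u)=O(L)$ edges of the first kind. Since initially $a_ib_i=n^{-2}$, it has at most $m=\Theta(\log n)$ edges of the second kind. The number of nodes is therefore at most
$$(d+1)(m+1)(2N+1)^m\binom{d+m}{m}\le\Big(2+\frac L{\log n}\Big)^{O(\log n)}=n^{O(\log(2+L/\log n))}.$$
All coordinates and weights have $O(L+\log n)$ bits. The $O(L)$ top-level calls and the polynomial work at each node are absorbed in this bound. ∎

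### 5.3 Proof of Theorem 3(2)

Let $\tilde x$ be $x$ rounded down to multiples of $u$. We maintain a set $X$ of candidates for $\tilde x$, initially $(u\mathbb Z\cap[0,1])^n$.

While $X$ is non-empty, use linear programming to find a minimiser $z\in\mathbb Q^n$ of
$$\Phi(z)=\frac1{|X|}\sum_{y\in X}\max\big(0,\,y_1-z_1,\dots,y_n-z_n\big)+\frac1{n+1}\sum_iz_i .$$
A minimiser exists because $\Phi$ is convex, piecewise linear and non-negative.

Slightly lowering $z_i$ does not decrease $\Phi$. So for each $i$, the set
$$X_i=\{y\in X: y_i-z_i=\max_j(y_j-z_j)\ge0\}$$
has at least $|X|/(n+1)$ elements. Slightly raising all coordinates by the same amount does not decrease $\Phi$ either. So the same bound holds for $X_0=\{y\in X: y\le z\}$.

Run the sign test at the vector $q$ with $q_i=z_i-2u$.

- If some $i$ is labelled $-$, delete $X_i$. This does not delete $\tilde x$. Indeed, $\tilde x\in X_i$ would give $E^+(q)\ge2u$ and $\alpha_i(q)\le u$, contrary to Lemma 8.
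- If all labels are $+$, record $z$ and delete $X_0$. Here Lemma 8 gives $E^-(q)<2u$, so $z_i<v_i+4u$ for all $i$.

After $O(n^2L)$ rounds, $X$ is empty. The vector $\tilde x$ must then have been deleted in the second way. Hence the coordinatewise maximum of the recorded vectors lies between $\tilde x$ and $v+4u$. Its distance from $v$ is at most $\kappa+4u<2^{-2L-1}$. Each round uses at most $n$ queries, for a total of $O(n^3k\log D)$. ∎

## 6 Pushdown Games

The states of a *stochastic pushdown game* are the configurations of a pushdown automaton. The control state and the top stack symbol determine the owner, the available rules and, in stochastic states, the rational probabilities of the rules. Configurations with an empty stack are absorbing. Max wants to reach a set $T$ of absorbing configurations, specified by their control states. Termination objectives take this form once a bottom-of-stack symbol is added.

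We use two known results.

**Fact 2** ([2, Theorem 3.1]). *In a reachability game, $v$ is the least function $S\to[0,1]$ satisfying the Bellman equations. These require that it equal $1$ on $T$. Outside $T$, it must equal the average, supremum or infimum over successors in states of $S_0$, $S_1$ or $S_2$, respectively.*

**Fact 3** ([12]). *On a pushdown graph, a modal $\mu$-calculus formula with regular atomic propositions defines a regular set of configurations, and an automaton for this set is computable.*

Almost-sure reachability is undecidable for these games [9], so we cannot run our programs as they stand. Instead we use the formula that describes almost-sure reachability on finite graphs [8].

Let $\Theta_B(X,Z)$ consist of $B\cup T$ together with

- the states of Max with a successor in $Z$,
- the states of Min with all successors in $Z$,
- the stochastic states with all successors in $X$ and some successor in $Z$.

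Put $\mathrm{AS}^\circ(B)=\nu X.\,\mu Z.\,\Theta_B(X,Z)$. This operator is monotone. On infinite graphs it may differ from $\mathrm{AS}$, but it has the properties we need.

**Lemma 10.** *In a pushdown reachability game with finite $V$, Lemmas 1 and 2 hold with $\mathrm{AS}^\circ$ in place of $\mathrm{AS}$.*

*Proof.* Let $X=\mathrm{AS}^\circ(B)$ be non-empty, and put $c=\min_Xv$. Among the states of $X$ with value $c$, choose a state $s$ that enters $X=\mu Z.\Theta_B(X,Z)$ at the earliest stage.

Suppose $s\notin B\cup T$. We find a successor of value $c$ that enters earlier.

- If $s\in S_1$, some successor enters earlier. Its value is at most $c$, and hence equal to $c$.
- If $s\in S_2$, all successors enter earlier, and one of them has value $c$.
- If $s\in S_0$, all successors lie in $X$ and their values average to $c$. So they all have value $c$, and one of them enters earlier.

Each case contradicts the choice of $s$. Thus $s\in B\cup T$ and $c\ge\inf_Bv$, which is the statement of Lemma 1.

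For Lemma 2, let $U=U_c$, and choose $\Delta\in(0,c]$ so that all values outside $U$ are at most $c-\Delta$. Put $Z^*=\mu Z.\Theta_{\partial U}(U,Z)$. It suffices to prove $U\subseteq Z^*$.

The set $U\setminus Z^*$ is disjoint from $T\cup\partial U$. Its states of Min have a successor in it. Its stochastic states have all their successors in it. Its states of Max have no successor in $Z^*$. Hence Min can keep the play in $U\setminus Z^*$ until Max leaves $U$. Every state of $U\setminus Z^*$ therefore has value at most $c-\Delta$, so this set is empty. ∎

*Proof of Corollary 1.* Define $\Gamma$ using $\mathrm{AS}^\circ$. The proofs of Lemmas 3 and 6 use only monotonicity and Lemmas 1 and 2. By Lemma 10 they remain valid.

A local test on regular sets gives a regular set. Indeed, its outcome depends only on the control state, the top symbol, and which of the finitely many rules lead into which sets. Together with Fact 3, this lets us compute automata for the level sets of each $g_t$.

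Enumerate all pairs of positive integers $(m,t)$, and compute $g_t$ and $g_{t+1}$ for $Y=\{0,1/m,\dots,1\}$. Stop when $g_{t+1}=g_t$ and $g_t$ satisfies the Bellman equations. Both conditions are decidable from the automata. The first implies $g_t\le v$ by Lemma 6, and the second implies $g_t\ge v$ by Fact 2. So on stopping, the non-empty sets $\{g_t=c\}$ give the required output.

Finally, let $m$ be the common denominator from Lemma 5, and let $t\ge|V|(m+1)$. Lemma 3, with $\psi$ the identity, and Lemma 6 give $g_t=g_{t+1}=v$. Hence the algorithm stops. ∎
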